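# A short proof of the bias formula for the Bayesian predictive information criterion

Claude

*Autonomous unpublished manuscript*

## Summary

The bias formula underlying the Bayesian predictive information criterion of Ando (2007) is given a short, self-contained proof. The data are independent and identically distributed, and the model may be misspecified. We assume a compact parameter space, a unique nondegenerate interior limiting mode, two derivatives near that mode, and moment conditions of order at most two. The log prior may grow with the sample size $n$ if, after division by $n$, it converges uniformly, as do its first two derivatives near the mode. An exact identity reduces the bias to the covariance between the score and the posterior mean, so no central limit theorem or limiting distribution of an estimator is needed. Noncompact parameter spaces are covered when the posterior tails are negligible. Examples show that the formula can fail without the moment condition on the loglikelihood ratio or the condition on the derivatives of the prior.

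*Some key words:* Bias correction; Information criterion; Model misspecification; Uniform integrability.

## 1. Introduction

Information criteria correct the optimism that arises when a model is scored on the data to which it was fitted (Takeuchi, 1976; Konishi & Kitagawa, 1996). For the posterior mean of the loglikelihood, Ando (2007, Theorem 1) obtained a correction that allows both misspecification and a prior depending on the sample size. It defines the Bayesian predictive information criterion, BPIC.

Ando splits the bias into three terms and evaluates them by two quadratic expansions and two lemmas. One lemma gives the asymptotic normality of the posterior mode, and the other the expected second-moment matrix of the posterior. Zhou (2020) reduced the correction to a single trace by a similar route. For a fixed prior, Watanabe (2009) obtained this trace by expanding the in-sample and out-of-sample losses separately. Chen et al. (2023) evaluated the same bias from the misspecified Bernstein–von Mises theorem and the asymptotic normality of the maximum likelihood estimator. These derivations have two drawbacks.

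First, they rest on limiting distributions, which contain much more information than the bias requires. Secondly, the bias is an expectation, and limiting distributions do not determine it; in Remark 1 below, the usual asymptotics hold but $n$ times the bias diverges. Watanabe (2010) justified the passage to expectations for analytic, correctly specified and possibly singular models, using sixth moments and resolution of singularities. The general tools for this purpose are large deviation inequalities (Ibragimov & Has'minskii, 1981; Yoshida, 2011).

This paper proves Ando's formula, including the passage to expectations, with the uniform law of large numbers as its only statistical limit theorem. Ando describes his assumptions by reference to White (1982) and to the validity of the Laplace approximation, without listing them in full. We state an explicit version in §2·2 and compare it with that description in §4·1.

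## 2. The bias of the posterior mean loglikelihood

### 2·1. *Preliminaries: the model and the criterion*

Let $y_1,y_2,\ldots$ and $z$ be independent with distribution $G$, and put $y=(y_1,\ldots,y_n)$. The model $\{f(\cdot|\gamma):\gamma\in\Theta\subset R^p\}$ need not contain $G$. The prior density $\pi(\gamma)$ may depend on $n$, and its normalization plays no role. Write

$$
\ell(z,\gamma)=\log f(z|\gamma),\qquad m(\gamma)=E\{\ell(z,\gamma)\},\qquad \bar\ell(z,\gamma)=\ell(z,\gamma)-m(\gamma),
$$

and $L(y|\gamma)=\prod_{\alpha=1}^n f(y_\alpha|\gamma)$. Throughout, $E$ denotes expectation over observations, $\langle\cdot\rangle$ denotes posterior expectation over $\gamma$, and $\nabla$ acts on $\gamma$.

The target, its estimator and the bias are

$$
\eta=\langle m(\gamma)\rangle,\qquad \hat\eta=n^{-1}\langle\log L(y|\gamma)\rangle,\qquad b_\gamma=E(\hat\eta-\eta).
$$

Let $\hat\gamma_n$ be a measurable choice of posterior mode. With $\eta_n(z,\gamma)=\ell(z,\gamma)+n^{-1}\log\pi(\gamma)$, define

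$$
I_n(\gamma)=\frac1n\sum_{\alpha=1}^n\nabla\eta_n(y_\alpha,\gamma)\nabla\eta_n(y_\alpha,\gamma)^{\mathrm T},\qquad
J_n(\gamma)=-\frac1n\sum_{\alpha=1}^n\nabla^2\eta_n(y_\alpha,\gamma).
$$

The criterion is $\mathrm{BPIC}=-2n\hat\eta+2n\hat b_\gamma$, where

$$
n\hat b_\gamma=\langle\log\{L(y|\gamma)\pi(\gamma)\}\rangle-\log\{L(y|\hat\gamma_n)\pi(\hat\gamma_n)\}+\mathrm{tr}\{J_n^{-1}(\hat\gamma_n)I_n(\hat\gamma_n)\}+p/2. \tag{1}
$$

### 2·2. *Regularity conditions and main result*

The conditions refer to a point $\gamma_0$ and a closed ball $B\subset\Theta$ with centre $\gamma_0$ and radius $2r>0$.

*Condition* 1. The set $\Theta$ is compact. The function $\ell(z,\gamma)$ is measurable in $z$, continuous in $\gamma$ on $\Theta$ and twice continuously differentiable on $B$. Each of the following has finite expectation:

$$
|\ell(z,\gamma_0)|,\qquad \sup_{\Theta}|\ell(z,\gamma)-\ell(z,\gamma_0)|^2,\qquad \sup_B|\nabla\ell(z,\gamma)|^2,\qquad \sup_B|\nabla^2\ell(z,\gamma)|.
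$$

*Condition* 2. The function $n^{-1}\log\pi$ is continuous on $\Theta$ and twice continuously differentiable on $B$. It converges uniformly on $\Theta$ to a finite limit $\log\pi_0$, and its first two derivatives converge uniformly on $B$.

*Condition* 3. The point $\gamma_0$ is the only maximizer of $M=m+\log\pi_0$, and $J=-\nabla^2M(\gamma_0)$ is nonsingular, hence positive definite.

Let $I$ be the covariance matrix of $\nabla\ell(z,\gamma_0)$, which may be singular.

**Theorem 1.** *Under Conditions* 1–3, *whether or not the model contains $G$,*

$$
nb_\gamma\to\mathrm{tr}(J^{-1}I),\qquad n\hat b_\gamma\to\mathrm{tr}(J^{-1}I)\ \text{ almost surely}.
$$

*In particular, $nb_\gamma-n\hat b_\gamma\to0$ almost surely, which is equation* (5) *of Ando* (2007).

The proof starts by separating the log posterior into its mean and its fluctuation. Let $\gamma_n$ be a nonrandom maximizer of $M_n=m+n^{-1}\log\pi$, and put

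$$
W_n=\sum_{\alpha=1}^n\{\bar\ell(y_\alpha,\gamma)-\bar\ell(y_\alpha,\gamma_n)\},\qquad K_n=n\{M_n(\gamma_n)-M_n(\gamma)\}.
$$

The posterior density is proportional to $\exp(W_n-K_n)$. Also $n(\hat\eta-\eta)=\langle W_n\rangle+\sum_\alpha\bar\ell(y_\alpha,\gamma_n)$, and the last sum has mean zero. Thus, for every $n$,

$$
nb_\gamma=E\langle W_n\rangle. \tag{2}
$$

The prior does not occur in $W_n$, and the Hessian of $W_n$ has mean zero, so only its linear term will matter. With

$$
u=n^{1/2}(\gamma-\gamma_n),\qquad S_n=n^{-1/2}\sum_{\alpha=1}^n\nabla\bar\ell(y_\alpha,\gamma_n),
$$

the whole calculation of the bias is

$$
nb_\gamma=E(S_n^{\mathrm T}\langle u\rangle)+o(1)=E(S_n^{\mathrm T}J^{-1}S_n)+o(1)\to\mathrm{tr}(J^{-1}I). \tag{3}
$$

For the estimator (1), put $\hat M_n=n^{-1}\log\{L(y|\gamma)\pi(\gamma)\}$ and $\hat K_n=n\{\hat M_n(\hat\gamma_n)-\hat M_n(\gamma)\}$. The first two terms of (1) sum to $-\langle\hat K_n\rangle$, which cancels $p/2$ in the limit. The Appendix proves this statement and (3), and derives the following extension.

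**Corollary 1.** *Let $\Theta$ be possibly noncompact, with $m$ and $\eta$ finite. Suppose that Conditions* 1–3 *hold on a compact subset $\Theta_0$, over which $\gamma_n$ is defined, and that almost surely $\hat\gamma_n\in\Theta_0$ for all large $n$. If*

$$
\langle(1+\hat K_n)1(\gamma\notin\Theta_0)\rangle\to0\ \text{ almost surely},\qquad E\langle|W_n|1(\gamma\notin\Theta_0)\rangle\to0, \tag{4}
$$

*then the conclusions of Theorem* 1 *hold.*

## 3. A normal example

In the normal location model the argument has no remainder terms. Let the model be $N(\gamma,\sigma^2)$ with $\gamma\in R$, let the prior be $N(\mu_0,\tau_0^2)$, and let $G$ have mean $\mu_{\mathrm T}$ and variance $\sigma_{\mathrm T}^2<\infty$. Then

$$
W_n=S_nu,\qquad K_n=\frac{J_nu^2}{2},\qquad S_n=\frac{n^{1/2}(\bar y-\mu_{\mathrm T})}{\sigma^2},\qquad J_n=\frac1{\sigma^2}+\frac1{n\tau_0^2}.
$$

The posterior distribution of $u$ is $N(S_n/J_n,1/J_n)$, so (2) gives

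$$
nb_\gamma=E(S_n^2)/J_n=\sigma_{\mathrm T}^2/(\sigma^4J_n),
$$

in agreement with Zhou (2020, §4.1). Formula (1) is the same expression with $\sigma_{\mathrm T}^2$ replaced by $n^{-1}\sum_\alpha(y_\alpha-\bar y)^2$.

Corollary 1 applies when $\mu_0$ and $1/(n\tau_0^2)$ have finite limits, with $\Theta_0$ any compact interval having $\gamma_0$ in its interior. Both posterior expectations in (4) tend to zero almost surely, because $S_n=o(n^{1/2})$. The second is at most a multiple of $1+S_n^2$, which is uniformly integrable.

The example also shows why we centre at $\gamma_n$ rather than $\gamma_0$. If $\tau_0^2=\sigma^2/n$ and $\mu_0=\mu_{\mathrm T}+n^{-1/4}$, then $\gamma_0=\mu_{\mathrm T}$ and $n^{1/2}(\hat\gamma_n-\gamma_0)\to\infty$ in probability. The conclusion of Ando's Lemma A1 fails, but his bias formula remains true.

## 4. Some observations about the proof

### 4·1. *The regularity conditions*

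*Remark* 1. *Moments.* White (1982) takes $\Theta$ compact and assumes integrable bounds for the log density, its second derivatives and the squared score. The only addition in Condition 1 is the square-integrable bound on the loglikelihood ratio. For convex $\Theta$ this follows from White's bound on the score by the mean value theorem. In general it cannot be omitted.

To see this, take a uniform prior on $\Theta=[-1,1]\cup[2,3]$, with model $N(\gamma,1)$ on the first interval and $N(0,2)$ on the second. Let $G$ be the $t_3$ distribution scaled to unit variance. White's conditions hold, with $\gamma_0=\gamma_n=0$. Step 1 of the proof of Theorem 1 needs only an integrable bound on the loglikelihood ratio, and gives $n\hat b_\gamma\to1$.

On the first interval, $W_n=n\bar y\gamma$ and $K_n=n\gamma^2/2$, so by symmetry this interval contributes nonnegatively to $\langle W_n\rangle$. On the second, $W_n=\sum_\alpha(y_\alpha^2-1)/4\ge-n/4$ and $K_n=\kappa n$, where $\kappa=(\log2)/2-1/4$ lies in $(0,1/10)$. If $W_n<0$ there, that interval has posterior probability $O(n^{1/2}e^{-\kappa n})$. Hence $\langle W_n\rangle\ge-o(1)$ uniformly in $y$.

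Now consider the event that $|\bar y|\le1$ and $\max_\alpha y_\alpha^2\ge5n$, whose probability is of exact order $n^{-1/2}$. On this event, $W_n-K_n\le n/2$ on the first interval and $W_n\ge n$ on the second, so $\langle W_n\rangle\ge n/2$ for large $n$. Therefore $nb_\gamma\to\infty$. With $\Theta_0=[-1,1]$, the same example shows that the second requirement in (4) cannot be omitted.

*Remark* 2. *The prior.* Condition 2 includes both regimes considered by Ando, $\log\pi=O(1)$ and $\log\pi=O(n)$, and imposes no rate of convergence. His statement mentions only that $n^{-1}\log\pi$ has a finite limit, but some control of its derivatives must be counted among the regularity conditions.

For example, take the model $N(\gamma,1)$ on $[-1,1]$, with $G=N(0,1)$ and $\pi(\gamma)\propto\exp\{n^{-1}\cos(n^2\gamma)\}$. Then $n^{-1}\log\pi\to0$ uniformly. The posterior density is within a factor $e^{\pm2/n}$ of that for the uniform prior, so $nb_\gamma\to1$ and $\langle\hat K_n\rangle\to1/2$.

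However, a peak of the cosine lies within $4/n^2$ of $\bar y$, and comparing the mode with this peak gives $\cos(n^2\hat\gamma_n)\to1$. Thus $J_n(\hat\gamma_n)=1+n^2\cos(n^2\hat\gamma_n)\to\infty$, whereas $I_n(\hat\gamma_n)$ is eventually the sample variance. Hence $n\hat b_\gamma\to0$.

### 4·2. *Relation to earlier arguments*

Identity (2) replaces Ando's three-term decomposition. As a result, the asymptotic normality of the mode, its sandwich covariance, the posterior second-moment matrix and the $O_p(n^{-1})$ comparison of mean and mode are never needed. What remains of the classical theory is Laplace's method in the form of one dominated convergence argument, and one use of the score equation. Lemma A1 and Step 3 below control the remainder in expectation, a step that Ando's derivation leaves open.

Several ingredients are known. Identity (2) is an elementary form of the symmetrized Kullback–Leibler identity of Aminian et al. (2022, Theorem 2). Writing optimism as a covariance is familiar from Konishi & Kitagawa (1996) and Efron (2004). The closest precedent for (3) is the product of score and estimation error in Watanabe's (2009) expansion of the training loss. Watanabe (2010) bounds posterior moments in terms of a centred empirical process, as we do in Step 3. The stopping argument in Lemma A1 adapts that of Hoffmann-Jørgensen (1974). Here it turns the law of large numbers directly into a remainder bound in mean, which avoids higher moments and large deviation inequalities.

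## Appendix

### *Proof of Theorem* 1

We begin with two consequences of Taylor's theorem and then prove one lemma. We use the uniform law of large numbers (Jennrich, 1969, Theorem 2): if $h(z,\gamma)$ is measurable in $z$ and continuous in $\gamma$ on a compact set, and $E\sup_\gamma|h(z,\gamma)|<\infty$, then almost surely $n^{-1}\sum_\alpha h(y_\alpha,\gamma)$ converges uniformly to the continuous function $E\{h(z,\gamma)\}$.

By Condition 1, $m$ may be differentiated twice under the expectation on $B$. Hence $M_n$ and, almost surely, $\hat M_n$ converge to $M$ uniformly on $\Theta$, and their first two derivatives converge uniformly on $B$. By compactness and Condition 3, their maximizers $\gamma_n$ and $\hat\gamma_n$ tend to $\gamma_0$. So $\nabla M_n(\gamma_n)=\nabla\hat M_n(\hat\gamma_n)=0$ for large $n$.

On a sufficiently small ball about $\gamma_0$, the matrix $-\nabla^2M_n$ eventually lies between $J/2$ and $2J$. Outside that ball, both $M_n(\gamma_n)-M_n(\gamma)$ and $|\gamma-\gamma_n|^2$ eventually lie between positive constants. Thus there are constants $c,C>0$ such that, for large $n$ and all $\gamma\in\Theta$,

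$$
3c|u|^2\le K_n\le C|u|^2. \tag{A1}
$$

The same argument applies to $\hat M_n$, with $v=n^{1/2}(\gamma-\hat\gamma_n)$ in place of $u$. Almost surely,

$$
3c|v|^2\le\hat K_n\le C|v|^2\ \text{ for large }n,\qquad \hat K_n\to v^{\mathrm T}Jv/2\ \text{ for each fixed }v. \tag{A2}
$$

**Lemma A1.** *Under Conditions* 1–3, *for every $\epsilon>0$ there are random variables $\xi_n\ge0$ with $E(\xi_n)\to0$ such that, for all $n$ beyond a nonrandom threshold and all $\gamma\in\Theta$,*

$$
|W_n-S_n^{\mathrm T}u|\le\epsilon|u|^2+\xi_n.
$$

*Proof.* For $|a-\gamma_0|\le r$ and $\gamma\in\Theta$, put

$$
\rho(z;a,\gamma)=\bar\ell(z,\gamma)-\bar\ell(z,a)-(\gamma-a)^{\mathrm T}\nabla\bar\ell(z,a).
$$

Let $V_0=0$, and let $V_k=V(y_1,\ldots,y_k)$ be the least nonnegative number such that, for all such $a$ and $\gamma$,

$$
\Big|\sum_{\alpha=1}^k\rho(y_\alpha;a,\gamma)\Big|\le\tfrac12\epsilon k|\gamma-a|^2+V_k|\gamma-a|.
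$$

Taking $a=\gamma_n$ and $k=n$ gives the required inequality with $\xi_n=V_n^2/(2\epsilon n)$. It remains to show that $E(V_n^2)=o(n)$. We use three properties of $V$.

(i) It is subadditive over blocks of observations, by the triangle inequality.

(ii) We have $E\{V(z)^2\}<\infty$. Indeed, $|\rho|/|\gamma-a|\le2\sup_B|\nabla\bar\ell|$ for $\gamma\in B$. For $\gamma\notin B$ we have $|\gamma-a|\ge r$, and Condition 1 bounds $|\rho|$ by a square-integrable function.

(iii) Almost surely, $V_k=0$ for all large $k$. Indeed, the uniform law for $\nabla^2\bar\ell$ makes the sum $o(k)|\gamma-a|^2$ uniformly for $\gamma\in B$. For $\gamma\notin B$, the uniform laws for $\bar\ell$ and $\nabla\bar\ell$ make it uniformly $o(k)$, and $|\gamma-a|\ge r$.

By (iii), there is $t>0$ for which the stopping time $T=\inf\{k:V_k>t\}$ satisfies $\mathrm{pr}(T<\infty)\le1/4$. Put $X_n=\max_{k\le n}V_k$, which is square-integrable by (i) and (ii). On $\{T<\infty\}$, let $X_n'$ be the same function of $y_{T+1},\ldots,y_{T+n}$. Splitting the observations into those before, at and after time $T$, we obtain from (i)

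$$
X_n\le t+\max_{\alpha\le n}V(y_\alpha)+1(T<\infty)X_n'.
$$

Given $T<\infty$, the variable $X_n'$ has the distribution of $X_n$. The last term therefore has $L^2$ norm at most $\|X_n\|_2/2$, so

$$
\|X_n\|_2\le2t+2\Big\|\max_{\alpha\le n}V(y_\alpha)\Big\|_2.
$$

Finally, by (ii),

$$
E\Big\{\max_{\alpha\le n}V(y_\alpha)^2\Big\}\le n^{1/2}+nE\big[V(z)^21\{V(z)^2>n^{1/2}\}\big]=o(n).\qquad\square
$$

*Proof of Theorem* 1. *Step* 1: *the estimator.* The posterior density of $v$ is proportional to $\exp(-\hat K_n)$, on a set that eventually contains any given point of $R^p$. By (A2) and dominated convergence, almost surely

$$
\langle v\rangle\to0,\qquad\langle\hat K_n\rangle\to p/2, \tag{A3}
$$

these being the means of $v$ and $v^{\mathrm T}Jv/2$ under $N(0,J^{-1})$.

Since $\nabla\hat M_n(\hat\gamma_n)=0$, the matrix $I_n(\hat\gamma_n)$ is the sample covariance, with divisor $n$, of the vectors $\nabla\ell(y_\alpha,\hat\gamma_n)$. It tends to $I$ by the uniform law. Also $J_n(\hat\gamma_n)=-\nabla^2\hat M_n(\hat\gamma_n)\to J$. Hence, almost surely,

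$$
n\hat b_\gamma\to-p/2+\mathrm{tr}(J^{-1}I)+p/2=\mathrm{tr}(J^{-1}I).
$$

*Step* 2: *the posterior mean.* Independence and dominated convergence give

$$
E(S_nS_n^{\mathrm T})=\mathrm{var}\{\nabla\ell(z,\gamma_n)\}\to I, \tag{A4}
$$

so $S_n=O_p(1)$. Since $\nabla M_n(\gamma_n)=\nabla\hat M_n(\hat\gamma_n)=0$,

$$
S_n=n^{1/2}\{\nabla\hat M_n(\gamma_n)-\nabla\hat M_n(\hat\gamma_n)\}=\tilde J_n\,n^{1/2}(\hat\gamma_n-\gamma_n).
$$

Here $\tilde J_n$ is the average of $-\nabla^2\hat M_n$ along the segment joining the two points, and it tends to $J$ almost surely. By (A3),

$$
\langle u\rangle=n^{1/2}(\hat\gamma_n-\gamma_n)+\langle v\rangle=J^{-1}S_n+o_p(1). \tag{A5}
$$

*Step* 3: *the expectation.* Lemma A1 with $\epsilon=c/2$ gives $|W_n|\le c|u|^2+Y_n$, where $Y_n=|S_n|^2/(2c)+\xi_n$. By Jensen's inequality and (A1), for large $n$,

$$
\exp(c\langle|u|^2\rangle)\le\frac{\int\exp(c|u|^2+W_n-K_n)\,du}{\int\exp(W_n-K_n)\,du}\le e^{2Y_n}\,\frac{\int_{R^p}e^{-c|u|^2}\,du}{\int_{|u|\le1}e^{-c-C}\,du}.
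$$

Thus, for a constant $C'$,

$$
c\langle|u|^2\rangle\le2Y_n+C',\qquad\langle|W_n|\rangle\le3Y_n+C'. \tag{A6}
$$

In particular $E\langle|u|^2\rangle$ is bounded, and Lemma A1 with arbitrarily small $\epsilon$ gives $E|\langle W_n\rangle-S_n^{\mathrm T}\langle u\rangle|\to0$. With (A5), this yields

$$
\langle W_n\rangle-S_n^{\mathrm T}J^{-1}S_n\to0\quad\text{in probability}. \tag{A7}
$$

The sequence $|S_n|^2$ is uniformly integrable. To check this, let $A(z)=\sup_B|\nabla\bar\ell(z,\gamma)|$, split each summand of $S_n$ according to whether $A(y_\alpha)\le s$ or $A(y_\alpha)>s$, and centre both parts. The first normalized sum has fourth moment bounded in $n$. The second has second moment at most $E\{A^21(A>s)\}$, which tends to zero as $s\to\infty$.

Since $E(\xi_n)\to0$, it follows from (A6) that $\langle W_n\rangle$ is also uniformly integrable. Hence (A7) holds in mean, and (2) and (A4) give

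$$
nb_\gamma=E\langle W_n\rangle=\mathrm{tr}\{J^{-1}E(S_nS_n^{\mathrm T})\}+o(1)\to\mathrm{tr}(J^{-1}I).\qquad\square
$$

*Proof of Corollary* 1. Let $\langle\cdot\rangle_0$ denote posterior expectation conditional on $\Theta_0$, to which the preceding proof applies. Let $q_n$ be the posterior probability of the complement of $\Theta_0$, so that $q_n\to0$ almost surely by (4). For $h=\hat K_n$ or $h=W_n$,

$$
|\langle h\rangle-\langle h\rangle_0|\le\langle|h|1(\gamma\notin\Theta_0)\rangle+q_n|\langle h\rangle_0|.
$$

For $h=\hat K_n$, the right-hand side tends to zero almost surely, by (4) and (A3). For $h=W_n$, it tends to zero in mean, by (4) and the uniform integrability of $\langle W_n\rangle_0$. Identity (2) still holds, and the trace in (1) is unaffected by the restriction once $\hat\gamma_n\in\Theta_0$. Both limits are therefore unchanged. $\square$

## References

Aminian, G., Bu, Y., Toni, L., Rodrigues, M. R. D. & Wornell, G. W. (2022). Information-theoretic characterizations of generalization error for the Gibbs algorithm. arXiv:2210.09864.

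Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* **94**, 443–58.

Chen, H., Bu, Y. & Wornell, G. W. (2023). Gibbs-based information criteria and the over-parameterized regime. arXiv:2306.05583.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Am. Statist. Assoc.* **99**, 619–32.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52**, 159–86.

Ibragimov, I. A. & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* New York: Springer.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633–43.

Konishi, S. & Kitagawa, G. (1996). Generalised information criteria in model selection. *Biometrika* **83**, 875–90.

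Takeuchi, K. (1976). Distributions of information statistics and criteria for adequacy of models (in Japanese). *Math. Sci.* **153**, 12–8.

Watanabe, S. (2009). Equations of states in statistical learning for a nonparametrizable and regular case. arXiv:0906.0211.

Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks* **23**, 20–34.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* **63**, 431–79.

Zhou, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.
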